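\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Mean estimation in an arbitrary norm]{Mean estimation in an arbitrary norm under finite $\alpha$-th moment assumption, and the failure of the Gaussian rate}
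\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimax deviation for estimating a mean in $\R^d$, in an arbitrary norm, when every one-dimensional marginal has $\alpha$-th central moment at most one, $\alpha\in(1,2]$. The failure probability is $\delta\le1/16$ and the sample size is $n\ge C\log(1/\delta)$. For $n\ge d$, we show that the covering numbers of the dual unit ball, together with a one-dimensional confidence term, determine this deviation up to a factor $O(\log 2d)$. For smaller $n$ the same holds, up to constant changes in $n$ and $\delta$, after adding the minimax deviation under a covariance bound. This last quantity is not governed by the Gaussian width. For every $\eta\in(0,1)$, all large $d$ and every $n\le d^{1-\eta}$, we construct a norm in which every estimator misses the Gaussian rate by a factor $d^{\eta^2/30}$ on some distribution with identity covariance. Hence the exponent of $d$ in the condition $n\ge d$ is sharp. The construction uses Reed--Muller codes. When $n$ is a small enough power of $d$, a polynomial loss persists under any fixed number of moments.
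\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with unknown mean $m$. When $X$ is heavy-tailed, the empirical mean has large deviations and better estimators are available. Catoni \cite{C12} constructed an ${\rm M}$-estimator whose error is of order $\sqrt{\log(1/\delta)/n}$, with probability $1-\delta$, under a variance bound. Chen, Jin, Li and Xu \cite{CJLX} extended his estimator to a finite $\alpha$-th moment with $\alpha\in(1,2)$. The error is then of order
$$\Big(\frac{\log(1/\delta)}{n}\Big)^{\kappa}\qquad{\rm with}\qquad\kappa=\frac{\alpha-1}{\alpha},$$
which is the optimal order \cite{BCL,DLLO}; see \cite{PZ} for sharp constants. To treat $\ell_1$-regression, they made such a bound uniform over a parameter set $\Theta$ by means of its covering numbers. This raises the question of whether covering numbers describe the true cost of uniformity under an $\alpha$-th moment assumption.

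We study this question for linear functions, where it becomes mean estimation in a general norm. Let $|\cdot|$ be the Euclidean norm on $\R^d$, and let $\|x\|=\max_{\theta\in\Theta}\theta^Tx$ be any norm, with dual unit ball $\Theta$. For $\alpha>1$, let $\cP_\alpha$ be the set of distributions on $\R^d$ such that
\begin{equation}\label{moment}
\E|u^T(X-m)|^\alpha\le|u|^\alpha\quad\text{for all }u\in\R^d,\qquad m=\E X.
\end{equation}
The mean is unrestricted, and $\cP_2$ consists of the distributions with covariance at most $I$. Any other ellipsoidal moment bound reduces to \eqref{moment} by a linear change of variables. The \emph{minimax deviation} $r_\alpha(n,\delta)$ is the infimum of all $r$ for which some estimator $\hat m$ satisfies $\PP(\|\hat m-m\|>r)\le\delta$ throughout $\cP_\alpha$. We denote
$$b=\max_{\theta\in\Theta}|\theta|,\qquad w=\E\|G\|,\qquad G\sim N(0,I).$$
For Gaussian samples with identity covariance and small $\delta$, the optimal error is of order $(w+b\sqrt{\log(1/\delta)})/\sqrt n$ \cite{DL}. We call this the \emph{Gaussian rate}.

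In the Euclidean norm, Lugosi and Mendelson \cite{LM1} attained the Gaussian rate on $\cP_2$, and Cherapanamjeri, Tripuraneni, Bartlett and Jordan \cite{CTBJ} found the minimax rate on $\cP_\alpha$. For a general norm and $\alpha=2$, the bound of \cite{LM2} is the Gaussian rate plus a Rademacher average of the sample, which may be much larger. Bartl and Mendelson \cite{BM} obtained Gaussian bounds without this term by chaining scalar estimators, for classes of mean-zero functions with $L_4$--$L_2$ equivalence and an approximately known $L_2$ metric. Their chain stops at nets of size $e^{cn}$, and what remains is bounded by an uncentred $L_2$ norm. That step is not available when $m$ is arbitrary.

Sharp finite-variance bounds for $\ell_p$ norms were obtained in \cite{ACHLZ}. In $\ell_\infty$ the Gaussian rate fails for $n\ll\log d$, because one coordinate can be an outlier in every sample. On the other hand, in every unconditional norm it holds up to a logarithmic factor once $n\ge C\log(d/\delta)$ (Remark \ref{uncond}). One might therefore expect that a polylogarithmic number of samples is enough in every norm. We show that almost $d$ samples can be needed.

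\vskip 3mm
Our first result concerns the price of infinite variance. Let $N(\Theta,\e)$ be the least cardinality of a Euclidean $\e$-net contained in $\Theta$, and put
\begin{equation}\label{entropy}
\cE_\alpha(n)=\sup_{\e>0}\ \e\,\min\Big\{1,\frac{\log N(\Theta,\e)}{n}\Big\}^{\kappa},\qquad
\Delta_\alpha=b\Big(\frac{\log(1/\delta)}{n}\Big)^{\kappa}.
\end{equation}
For every norm, $\alpha\in(1,2]$, $\delta\le1/16$ and $n\ge C_0\log(1/\delta)$, Theorem \ref{main2} gives
$$c\big[r_2(n,\delta)+\cE_\alpha(n)+\Delta_\alpha\big]\le r_\alpha(n,\delta)\le C\big[r_2(\lfloor n/128\rfloor,\delta/2)+\log(2d)\,\cE_\alpha(n)+\Delta_\alpha\big]$$
with universal constants. If $n\ge d$, the terms $r_2$ can be deleted, so covering numbers answer the question up to one logarithm. For $\ell_p$ norms with $n\ge d$ and $\alpha<2$, the resulting rate changes form at $p=2\alpha/(2-\alpha)$ (Corollary \ref{lp}).

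Our second and main result is that $r_2$ cannot be replaced by the Gaussian rate, or by the entropy term, when $n$ is polynomially smaller than $d$. For every $\eta\in(0,1)$, all large $d$ and every $n\le d^{1-\eta}$, Theorem \ref{main3} gives a norm, depending on $n$ and $d$, for which
$$r_\alpha(n,1/4)\ge r_2(n,1/4)\ge d^{\eta^2/30}\Big(\frac{w}{\sqrt n}+b\Big),\qquad\alpha\in(1,2].$$
Note that $\cE_\alpha(n)\le b$. Thus no estimator removes the Rademacher term of \cite{LM2} at these sample sizes, even when the covariance is known.

The idea is as follows. The mean is a multiple of the indicator of the graph of a low-degree polynomial over a finite field, and a sample displays this graph above a random line. The points of a random line are pairwise independent, so the covariance is as small as if they were independent. However, the values on a line are those of a univariate polynomial, so they carry very little information. Restriction to random lines is the classical local decoder of Reed--Muller codes \cite{BF}, and graphs of polynomials are the designs of \cite{NW}. A connection between locally decodable codes and slow convergence of \emph{empirical} means was found in \cite{BDG}; our lower bound applies to all estimators.

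We do not compute $r_2(n,\delta)$ for every norm with $n<d$, we do not remove the factor $\log(2d)$, and we make no claim of computational efficiency.

\vskip 3mm
Section \ref{deviation} constructs the estimator and analyses its deviation. Section \ref{bounds} proves the two-sided bounds in terms of covering numbers. Section \ref{failure} contains the construction from polynomials. Unless a dependence is indicated, $c,C,C_0$ denote positive universal constants.

\section{A chained estimator and its deviation analysis}\label{deviation}

In this section $\alpha\in(1,2]$, so that $\kappa\in(0,\frac12]$, and $X_1,\dots,X_n$ are i.i.d.\ with distribution $\mathbf\Pi\in\cP_\alpha$. We write $B$ for the Euclidean unit ball.

\begin{definition}
A sequence $(\Theta_s)_{s\ge0}$ of subsets of $\Theta$ is \emph{admissible} if $\Theta_0=\{0\}$ and $\Theta_s$ has at most $2^{2^s}$ elements. With Euclidean distances, we put
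$$\Gamma_\alpha(n)=\inf_{(\Theta_s)}\ \sup_{\theta\in\Theta}\ \sum_{s\ge0:\,2^s\le n}\Big(\frac{2^s}{n}\Big)^{\kappa}\dist(\theta,\Theta_s).$$
\end{definition}

The estimator is built in two steps. The first, taken from \cite{BM}, estimates $\theta^Tm$ on a net of size $e^{cn}$ by chaining. The second deals with the short vectors that join a point of $\Theta$ to this net. For these we show that half of $\mathbf\Pi$ has bounded covariance, run a finite-variance estimator on many subsamples, and select one of the outputs.

We start with the median-of-means bound of \cite{BCL}. We use it in place of the ${\rm M}$-estimator of \cite{CJLX} to keep the constants independent of $\alpha$.

\begin{lemma}\label{scalar}
Let $k\le n/8$ be a positive integer and $u\in\R^d$. Form $8k$ disjoint blocks of $\lfloor n/(8k)\rfloor$ samples, and let $T_k(u)$ be a median of the block means of $u^TX_i$. Then
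$$\PP\big(|T_k(u)-u^Tm|>32|u|(k/n)^\kappa\big)\le e^{-k}.$$
\end{lemma}

\begin{proof}
The block size $j$ is at least $n/(16k)$. By the von Bahr--Esseen inequality \cite[Theorem 2]{VE}, the $\alpha$-th central moment of a block mean is at most $2|u|^\alpha j^{1-\alpha}$. Hence a block mean deviates by more than $8|u|j^{-\kappa}$ with probability at most $1/4$. By Hoeffding's inequality, the probability that at least half of the blocks do so is at most $e^{-k}$. Finally, $8j^{-\kappa}\le32(k/n)^\kappa$.
\end{proof}

The next lemma is a form of the Maurey--Nikishin factorization \cite{M}.

\begin{lemma}\label{factor}
There is a Borel function $\omega:\R^d\to[0,1]$ with $\E\,\omega(X_1)\ge1/2$ such that the distribution $Q=\omega\mathbf\Pi/\E\,\omega(X_1)$ has covariance at most $64I$, and its mean $m_Q$ satisfies $|m_Q-m|\le2$.
\end{lemma}

\begin{proof}
Let $Z=X_1-m$, and choose $R$ with $\PP(|Z|>R)\le1/4$. Consider the functions $\omega$ with values in $[0,1]$ that vanish where $|x-m|>R$ and satisfy $\E\,\omega(X_1)\ge1/2$. The corresponding matrices $\E[\omega(X_1)ZZ^T]$ form a bounded convex set $\mathcal C$.

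Let $M$ be positive semidefinite with trace one, and let $g\sim N(0,M)$ be independent of $Z$. By \eqref{moment},
$$\E(Z^TMZ)^{1/2}=\sqrt{\pi/2}\;\E|g^TZ|\le\sqrt{\pi/2}\;\E|g|\le\sqrt{\pi/2}.$$
Thus $\PP(Z^TMZ>8\pi)\le1/4$. The indicator of $\{|Z|\le R,\ Z^TMZ\le8\pi\}$ therefore gives a matrix $A\in\mathcal C$ with $\tr(MA)\le8\pi$. By the minimax theorem, applied to the closure of $\mathcal C$,
$$\inf_{A\in\mathcal C}\lambda_{\max}(A)=\max_M\inf_{A\in\mathcal C}\tr(MA)\le8\pi<32.$$
So some $\omega$ satisfies $\E[\omega(X_1)ZZ^T]\le32I$, and the covariance of $Q$ is at most $64I$. Moreover, $|u^T(m_Q-m)|\le2\E|u^TZ|\le2|u|$ for all $u$.
\end{proof}

For a symmetric compact set $K\subseteq\R^d$, write $\|x\|_K=\max_{u\in K}u^Tx$.

\begin{lemma}\label{select}
Let $K\subseteq aB$, $\delta\le1/16$, $n\ge2^{10}\log(1/\delta)$ and $n_0=\lfloor n/128\rfloor$. Suppose that an estimator $T$ based on $n_0$ samples satisfies $\PP(\|T-m\|_K>\rho)\le\delta/2$ throughout $\cP_2$. Then some estimator $\tilde m$ based on $n$ samples satisfies, throughout $\cP_\alpha$,
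$$\PP\big(\|\tilde m-m\|_K>24\rho+70a\big)\le3\delta/4.$$
\end{lemma}

\begin{proof}
Note that $n_0\ge4\log(1/\delta)$. Let $\mathcal L$ be the list of the vectors $8\,T((X_i/8)_{i\in J})$, where $J$ ranges over the subsets of $\{1,\dots,4n_0\}$ of size $n_0$. It has at most $2^{4n_0}$ elements.

For the analysis only, mark each index $i\le4n_0$ independently with probability $\omega(X_i)$, where $\omega$ comes from Lemma \ref{factor}. By Hoeffding's inequality, fewer than $n_0$ indices are marked with probability at most $e^{-n_0/2}\le\delta/16$. Given the marks, the marked samples are i.i.d.\ with distribution $Q$, and after division by $8$ their distribution is in $\cP_2$. Take for $J$ the first $n_0$ marked indices. We find that, with probability at least $1-\delta/2-\delta/16$, the list contains a point $x^*$ with
\begin{equation}\label{goodpoint}
\|x^*-m\|_K\le8\rho+\|m_Q-m\|_K\le8\rho+2a.
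\end{equation}

We select from $\mathcal L$ by the minimum distance method \cite{Y}. For each pair $x,x'\in\mathcal L$, choose $u\in K$ with $u^T(x-x')=\|x-x'\|_K$. These vectors form a set $U$ of size at most $2^{8n_0}$, which is independent of the last $n-4n_0\ge64n_0$ samples. Apply Lemma \ref{scalar} to those samples with $k=8n_0$. Outside an event of probability $(2/e)^{8n_0}\le\delta/16$, we have $|T_k(u)-u^Tm|\le32a$ for all $u\in U$.

Let $\tilde m$ minimize $\max_{u\in U}|u^Tx-T_k(u)|$ over $x\in\mathcal L$. Then
$$\|\tilde m-x^*\|_K\le2\max_{u\in U}|u^Tx^*-T_k(u)|\le2\|x^*-m\|_K+64a,$$
and the result follows from \eqref{goodpoint}.
\end{proof}

We can now state the deviation bound of this section.

\begin{theorem}\label{main1}
Let $\alpha\in(1,2]$, $\delta\le1/16$ and $n\ge C_0\log(1/\delta)$. For every norm on $\R^d$,
$$r_\alpha(n,\delta)\le C\Big[\Gamma_\alpha(n)+\Delta_\alpha+\min\Big\{r_2(\lfloor n/128\rfloor,\delta/2),\ \Gamma_\alpha(n)\sqrt{d/n}\Big\}\Big].$$
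\end{theorem}

\begin{remark}
We shall use the theorem of \cite{LM1} in the following form: if $n\ge C\log(2/\delta)$, some estimator satisfies $|\hat m-m|\le C\sqrt{(d+\log(2/\delta))/n}$ with probability at least $1-\delta$, throughout $\cP_2$. The constant $C_0\ge2^{10}$ is chosen so that this applies with $\lfloor n/128\rfloor$ and $\delta/2$ in place of $n$ and $\delta$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main1}]
Put $\Gamma=2\Gamma_\alpha(n)$, and fix an admissible sequence for which the supremum in the definition of $\Gamma_\alpha(n)$ is at most $\Gamma$. Let $\pi_s\theta$ be a point of $\Theta_s$ nearest to $\theta$. Let $s_0$ be the least integer with $2^{s_0}\ge\log(1/\delta)$, and $s_1$ the largest with $2^{s_1}\le n/32$. Then $s_0\le s_1$.

Set $D_{s_0}=\Theta_{s_0}$ and $D_s=\Theta_s-\Theta_{s-1}$ for $s_0<s\le s_1$. Each $D_s$ has at most $\exp(2\cdot2^s)$ elements. Apply Lemma \ref{scalar} with $k_s=4\cdot2^s$. Outside an event of probability $\sum_{s\ge s_0}\exp(-2\cdot2^s)\le2\delta^2\le\delta/8$,
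$$|T_{k_s}(u)-u^Tm|\le64|u|(2^s/n)^\kappa\qquad\text{for all }s_0\le s\le s_1,\ u\in D_s.$$
Define
$$\Psi_0(\theta)=T_{k_{s_0}}(\pi_{s_0}\theta)+\sum_{s_0<s\le s_1}T_{k_s}(\pi_s\theta-\pi_{s-1}\theta).$$
Since $|\pi_s\theta-\pi_{s-1}\theta|\le\dist(\theta,\Theta_s)+\dist(\theta,\Theta_{s-1})$, we obtain
\begin{equation}\label{chain}
\sup_{\theta\in\Theta}|\Psi_0(\theta)-(\pi_{s_1}\theta)^Tm|\le C(\Delta_\alpha+\Gamma).
\end{equation}

As $2^{s_1}>n/64$, we have $|\theta-\pi_{s_1}\theta|\le8\Gamma$. Hence $\theta-\pi_{s_1}\theta$ lies in $K=2\Theta\cap8\Gamma B$, and
$$\|x\|_K\le\min\{2\|x\|,\ 8\Gamma|x|\}.$$
Lemma \ref{select} therefore applies with $a=8\Gamma$, and with either any $\rho>2r_2(\lfloor n/128\rfloor,\delta/2)$ or, by \cite{LM1}, $\rho=C\Gamma(1+\sqrt{d/n})$. Let $\tilde m$ be the resulting estimator, and put
$$\Psi(\theta)=\Psi_0(\theta)+(\theta-\pi_{s_1}\theta)^T\tilde m.$$
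By \eqref{chain} and Lemma \ref{select}, with probability at least $1-\delta$,
$$\sup_{\theta\in\Theta}|\Psi(\theta)-\theta^Tm|\le C(\Delta_\alpha+\Gamma+\rho).$$
Finally, let $\hat m$ minimize $x\mapsto\sup_{\theta}|\Psi(\theta)-\theta^Tx|$; for measurability, let $\theta$ range over a countable dense subset of $\Theta$. By the triangle inequality, $\|\hat m-m\|$ is at most twice the last bound.
\end{proof}

\section{The deviation upper and lower bounds in terms of covering numbers}\label{bounds}

We now compare Theorem \ref{main1} with the quantities in \eqref{entropy}. Throughout this section $\alpha\in(1,2]$.

\subsection{Upper bounds}

For an integer $k\ge1$, let $\e_k$ be the least $\e$ such that $N(\Theta,\e)\le2^k$.

\begin{lemma}\label{compare}
We have $\Gamma_\alpha(n)\le C\log(2d)\,\cE_\alpha(n)$ and $\Gamma_2(n)\le Cw/\sqrt n$.
\end{lemma}

\begin{proof}
We have $N(\Theta,\e)\ge2$ for $\e<b$, and $N(\Theta,\e)>2^k$ for $\e<\e_k$. Hence
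\begin{equation}\label{terms}
bn^{-\kappa}\le2\cE_\alpha(n),\qquad(k/n)^\kappa\e_k\le2\cE_\alpha(n)\quad(1\le k\le n).
\end{equation}
Taking optimal nets for the sets $\Theta_s$ gives
\begin{equation}\label{dudley}
\Gamma_\alpha(n)\le bn^{-\kappa}+\sum_{s\ge1:\,2^s\le n}(2^s/n)^\kappa\e_{2^s}.
\end{equation}
The volume bound $N(\Theta,\e)\le(1+2b/\e)^d$ shows that $\e_k\le4b\,2^{-k/d}$ for $k\ge d$. So the terms with $2^s\ge4d\log_2(2d)$ add up to at most $Cbn^{-\kappa}$. There are at most $C\log(2d)$ other terms, and \eqref{terms} proves the first claim.

By Talagrand's majorizing measure theorem \cite{T}, there are sets $\Theta_s\subseteq\Theta$ of size at most $2^{2^s}$ with $\sup_\theta\sum_{s\ge1}2^{s/2}\dist(\theta,\Theta_s)\le Cw$. Since also $w\ge\sqrt{2/\pi}\,b$, the second claim follows.
\end{proof}

\subsection{Lower bounds}

The hard distributions put most of their mass at the origin, as in \cite{DLLO,CTBJ}.

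\begin{lemma}\label{lower}
If $\delta\le1/16$ and $n\ge\log(1/\delta)$, then
$$r_\alpha(n,\delta)\ge\max\Big\{r_2(n,\delta),\ \frac{\cE_\alpha(n)}{56},\ \frac{\Delta_\alpha}{9}\Big\}.$$
\end{lemma}

\begin{proof}
The first bound holds because $\cP_2\subseteq\cP_\alpha$. For $p\in(0,1]$ and $|v|\le1$, let $\mathbf\Pi_v$ be the distribution of
$$X=\tfrac13\,p^{-1/\alpha}\,\xi\,(G+v),$$
where $\xi$ is a Bernoulli$(p)$ variable independent of $G$. Then $(\E|u^TX|^\alpha)^{1/\alpha}\le\frac{\sqrt2}{3}|u|$, and centring costs at most a factor $2$. So $\mathbf\Pi_v\in\cP_\alpha$. Its mean is $p^\kappa v/3$, and ${\rm KL}(\mathbf\Pi_v\|\mathbf\Pi_{v'})=p|v-v'|^2/2$.

Choose $\theta^*\in\Theta$ with $|\theta^*|=b$. Take $v=\pm\theta^*/b$ and $p=\log(1/\delta)/(8n)$. The divergence between the two $n$-fold products is $\frac14\log(1/\delta)$. By the Bretagnolle--Huber inequality, any test errs with probability at least $\frac14\delta^{1/4}>\delta$ under one of them. The two means are at least $2p^\kappa b/3$ apart in the norm $\|\cdot\|$. Therefore $r_\alpha(n,\delta)\ge p^\kappa b/3\ge\Delta_\alpha/9$.

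For the entropy term, fix $\e>0$. Let $u_1,\dots,u_N$ be a largest subset of $2\Theta\cap2\e B$ whose Euclidean distances exceed $\e$, and put $H(\e)=\log N$. Suppose that $N\ge2$. Take $v_j=u_j/(2\e)$ and $p=\min\{1,H(\e)/n\}$, and let $m_j$ be the mean of $\mathbf\Pi_{v_j}$. Since $(u_i-u_j)/4\in\Theta$,
$$\|m_i-m_j\|\ge\frac{p^\kappa|u_i-u_j|^2}{24\e}>\frac{p^\kappa\e}{24}\qquad(i\ne j).$$
Comparison with $\mathbf\Pi_0$ shows that the mutual information between a uniform index $j$ and the sample is at most $np/2\le\frac12\log N$. By Fano's inequality, recovering $j$ with probability at least $15/16$ requires information at least $\frac{15}{16}\log N-0.24>\frac12\log N$. Writing $\rho=48\,r_\alpha(n,\delta)$, we conclude that
\begin{equation}\label{local}
\e\min\{1,H(\e)/n\}^\kappa\le\rho\qquad\text{for all }\e>0.
\end{equation}

Refining a $2\e$-net ball by ball gives $\log N(\Theta,\e)\le\log N(\Theta,2\e)+H(\e)$. Hence, for $\e>\rho$, \eqref{local} and $1/\kappa\ge2$ yield
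$$\log N(\Theta,\e)\le\sum_{j\ge0}H(2^j\e)\le n\sum_{j\ge0}\Big(\frac{\rho}{2^j\e}\Big)^{1/\kappa}\le\frac43\,n\Big(\frac\rho\e\Big)^{1/\kappa}.$$
The values $\e\le\rho$ contribute at most $\rho$ to \eqref{entropy}. Thus $\cE_\alpha(n)\le\sqrt{4/3}\,\rho\le56\,r_\alpha(n,\delta)$.
\end{proof}

\begin{theorem}\label{main2}
Let $\alpha\in(1,2]$, $\delta\le1/16$ and $n\ge C_0\log(1/\delta)$. For every norm on $\R^d$,
$$c\big[r_2(n,\delta)+\cE_\alpha(n)+\Delta_\alpha\big]\le r_\alpha(n,\delta)\le C\big[r_2(\lfloor n/128\rfloor,\delta/2)+\log(2d)\,\cE_\alpha(n)+\Delta_\alpha\big].$$
If moreover $n\ge d$, then
$$c\big[\cE_\alpha(n)+\Delta_\alpha\big]\le r_\alpha(n,\delta)\le C\big[\log(2d)\,\cE_\alpha(n)+\Delta_\alpha\big]$$
and
\begin{equation}\label{gauss}
c\Big[\frac w{\sqrt n}+\Delta_2\Big]\le r_2(n,\delta)\le C\Big[\frac w{\sqrt n}+\Delta_2\Big].
\end{equation}
\end{theorem}

\begin{proof}
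Everything follows from Theorem \ref{main1} and Lemmas \ref{compare} and \ref{lower}, except for the bound $r_2(n,\delta)\ge cw/\sqrt n$. That bound already holds for Gaussian samples \cite{DL}. Indeed, give $m$ the prior $N(0,\tau^2I)$, apply Anderson's inequality to the posterior, and let $\tau\to\infty$. This shows that $\sqrt n\,r_2(n,\delta)$ is at least the median of $\|G\|$, which is at least $cw$.
\end{proof}

The logarithm disappears when the sum in \eqref{dudley} is comparable to its largest term.

\begin{corollary}\label{lp}
Let $\alpha\in(1,2)$, $p^*=2\alpha/(2-\alpha)$ and $p\in[2,\infty]\setminus\{p^*\}$. For the $\ell_p$ norm, $d\ge2$ and $n\ge\max\{d,C\}$,
$$r_\alpha(n,1/16)\asymp\begin{cases}d^{1/p-1/p^*}\,n^{-\kappa},&p<p^*,\\(\log d)^\kappa\,n^{-\kappa},&p>p^*,\end{cases}$$
with constants depending only on $\alpha$ and $p$.
\end{corollary}

\begin{proof}
Here $b=1$. By Sch\"utt's theorem \cite{S}, up to constants depending on $p$,
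$$\e_k\asymp\begin{cases}1,&k\le\log d,\\ \big(\log(1+d/k)/k\big)^{1/2-1/p},&\log d\le k\le d,\\ 2^{-k/d}d^{1/p-1/2},&k\ge d.\end{cases}$$
In the middle range, $k^\kappa\e_k\asymp k^{1/p-1/p^*}(\log(1+d/k))^{1/2-1/p}$. So the sum in \eqref{dudley} is comparable to its term at $2^s\asymp d$ if $p<p^*$, and at $2^s\asymp\log d$ if $p>p^*$. Theorem \ref{main1} gives the upper bound, and \eqref{terms} with Lemma \ref{lower} gives the lower bound.
\end{proof}

\begin{remark}\label{uncond}
Suppose that $\|\cdot\|$ is unconditional, that is, invariant under sign changes of the coordinates. Then $w\ge\sqrt{2/\pi}\,\|(1,\dots,1)\|$. Applying Lemma \ref{scalar} to each coordinate gives $r_2(n,\delta)\le Cw\sqrt{\log(d/\delta)/n}$ for $\delta\le1/16$ and $n\ge C\log(d/\delta)$. The next section shows that nothing of this kind holds for general norms.
\end{remark}

\section{Failure of the Gaussian rate for samples of size $n\le d^{1-\eta}$}\label{failure}

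\subsection{Main results of this section}

\begin{theorem}\label{main3}
For every $\eta\in(0,1)$ there is $d_0$ with the following property. For all $d\ge d_0$ and $1\le n\le d^{1-\eta}$, there is a norm on $\R^d$ such that, for all $\alpha\in(1,2]$ and $\delta\le1/4$,
$$r_\alpha(n,\delta)\ge r_2(n,\delta)\ge d^{\eta^2/30}\Big(\frac w{\sqrt n}+\Gamma_\alpha(n)+b\Big).$$
The lower bound remains true when only distributions with covariance exactly $I$ are allowed.
\end{theorem}

Together with \eqref{gauss}, this locates the sample size from which the Gaussian rate holds in all norms.

\begin{corollary}\label{threshold}
Fix $a>0$ and let $n=\lceil d^a\rceil$. As $d\to\infty$, the supremum of $\sqrt n\,r_2(n,1/16)/w$ over all norms on $\R^d$ stays bounded if $a\ge1$, and grows at least as a positive power of $d$ if $a<1$.
\end{corollary}

Higher moments do not remove the phenomenon. Recall that $\cP_h$ and $r_h$ are defined for every exponent $h>1$.

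\begin{theorem}\label{main4}
For every even integer $h\ge4$ there is $d_0$ with the following property. For all $d\ge d_0$ and $1\le n\le d^{1/(3h)}$, there is a norm on $\R^d$ such that
$$r_h(n,1/4)\ge d^{1/(7h)}\,\frac w{\sqrt n}.$$
\end{theorem}

\subsection{Proof of Theorems \ref{main3} and \ref{main4} and of Corollary \ref{threshold}}

Fix an integer $t\ge2$ and an even integer $h\ge2$, and put
\begin{equation}\label{degree}
\ell=\big\lceil(t!\,hn)^{1/(t-1)}\big\rceil.
\end{equation}
Let $q$ be a prime such that
\begin{equation}\label{prime}
q\ge\max\{2\ell,h\},\qquad q^{t+1}\le d.
\end{equation}
Let $\mathcal V$ be the space of polynomials over $\F_q$ in $t$ variables of total degree at most $\ell$. Its dimension $D=\binom{\ell+t}{t}$ satisfies $\ell^t/t!<D\le(2\ell)^t$. By \eqref{degree},
\begin{equation}\label{dimension}
nh\ell<D\le C_{t,h}\,n^{t/(t-1)}.
\end{equation}
Label $q^{t+1}$ of the standard basis vectors of $\R^d$ as $e_{z,y}$, with $z\in\F_q^t$ and $y\in\F_q$. Define
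$$\theta_P=q^{-t/2}\sum_{z\in\F_q^t}e_{z,P(z)}\quad(P\in\mathcal V),\qquad\|x\|=\max\Big\{\max_{P\in\mathcal V}|\theta_P^Tx|,\ \frac{|x|}{\sqrt d}\Big\}.$$
The second entry only serves to make $\|\cdot\|$ a norm.

\begin{lemma}\label{geometry}
For this norm, $b=1$ and $w/\sqrt n\le C_{t,h}\,n^{1/(2t-2)}\sqrt{\log d}$. Moreover, $\|\theta_P-\theta_{P'}\|\ge1/2$ whenever $P\ne P'$.
\end{lemma}

\begin{proof}
The $\theta_P$ are $q^D$ unit vectors, so $b=1$ and $w\le\sqrt{2\log(2q^D)}+1$. Now use \eqref{dimension}. By the Schwartz--Zippel lemma, distinct $P,P'\in\mathcal V$ agree on at most a fraction $\ell/q\le1/2$ of $\F_q^t$. Hence $\theta_P^T(\theta_P-\theta_{P'})\ge1/2$.
\end{proof}

Let $a_0,\dots,a_{h-1}$ be independent and uniform in $\F_q^t$, and consider the random curve
$$z_\lambda=a_0+\lambda a_1+\dots+\lambda^{h-1}a_{h-1},\qquad\lambda\in\F_q.$$
For $h=2$ this is a random line. Given $P\in\mathcal V$, let $\mathbf\Pi_P$ be the distribution of
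$$X=\sigma\sum_{\lambda\in\F_q}e_{z_\lambda,P(z_\lambda)},\qquad\sigma=c_h\,q^{(t-1)/h}.$$

\begin{lemma}\label{moments}
For a suitable $c_h>0$, with $c_2=1$, we have $\mathbf\Pi_P\in\cP_h$. The mean of $\mathbf\Pi_P$ is $L\theta_P$, where $L=c_h\,q^{(t-1)/h+1-t/2}$.
\end{lemma}

\begin{proof}
Since Vandermonde matrices are invertible, the points $z_\lambda$ are uniform and $h$-wise independent. Uniformity gives $\E X=\sigma q^{1-t/2}\theta_P=L\theta_P$.

Let $|u|=1$ and $v(z)=u^Te_{z,P(z)}$. Then $\sum_zv(z)^2\le1$, so both $\E\,v(z_\lambda)^2$ and $\E\,v(z_\lambda)^h$ are at most $q^{-t}$. Also $u^TX=\sigma\sum_\lambda v(z_\lambda)$. For $h=2$, pairwise independence gives
$${\rm Var}(u^TX)\le\sigma^2q^{1-t}=1.$$
For general even $h$, the $h$-th central moment of the sum is the same as for independent points. Rosenthal's inequality \cite{R} then gives
$$\E|u^T(X-\E X)|^h\le C_h\sigma^h\big(q^{(1-t)h/2}+q^{1-t}\big)\le2C_hc_h^h,$$
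which is at most one if $c_h$ is small enough.
\end{proof}

\begin{lemma}\label{counting}
For every estimator $\hat m$ based on $n$ samples, there is $P\in\mathcal V$ such that, under $\mathbf\Pi_P$,
$$\PP\big(\|\hat m-L\theta_P\|\ge L/4\big)\ge1-1/q.$$
\end{lemma}

\begin{proof}
Draw $P$ uniformly from $\mathcal V$, independently of the $n$ random curves, and condition on the curves. Each sample is determined by the restriction of $P$ to its curve. This restriction is a polynomial in $\lambda$ of degree at most $(h-1)\ell$. Hence, as $P$ varies, the whole data set takes at most
$$q^{n((h-1)\ell+1)}\le q^{nh\ell}\le q^{D-1}$$
values, by \eqref{dimension}, and so does $\hat m$. By Lemma \ref{geometry}, each value of $\hat m$ is at distance less than $L/4$ from at most one of the means $L\theta_P$. Thus $\|\hat m-L\theta_P\|<L/4$ holds for at most $q^{D-1}$ of the $q^D$ polynomials. Averaging over the curves proves the lemma.
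\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
Take $h=2$ and $t=\lceil4/\eta\rceil\le5/\eta$. By Bertrand's postulate, for large $d$ there is a prime $q$ between $\frac12d^{1/(t+1)}$ and $d^{1/(t+1)}$. We have $\ell\le C_\eta d^{(1-\eta)/(t-1)}$ and
\begin{equation}\label{exponent}
\frac1{t+1}-\frac{1-\eta}{t-1}=\frac{\eta(t+1)-2}{t^2-1}\ge\frac2{t^2}\ge\frac{2\eta^2}{25}.
\end{equation}
So \eqref{prime} holds for large $d$. Here $L=\sqrt q$, and Lemmas \ref{moments} and \ref{counting} give
$$r_2(n,\delta)\ge\frac{\sqrt q}{4}\ge\frac16\,d^{1/(2t+2)}.$$
On the other hand, $\cE_\alpha(n)\le b=1$, so Lemmas \ref{compare} and \ref{geometry} give
$$\frac w{\sqrt n}+\Gamma_\alpha(n)+b\le C_\eta\,d^{(1-\eta)/(2t-2)}\log d.$$
By \eqref{exponent}, the ratio of the two bounds is at least $c_\eta d^{\eta^2/25}/\log d$. This exceeds $d^{\eta^2/30}$ for large $d$.

For the last assertion, let $\Sigma_P\le I$ be the covariance of $\mathbf\Pi_P$, and put $\zeta=1/(100n)$. The mixture
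$$(1-\zeta)\mathbf\Pi_P+\zeta\,N\big(L\theta_P,\ \zeta^{-1}(I-(1-\zeta)\Sigma_P)\big)$$
has mean $L\theta_P$ and covariance $I$. With probability at least $0.99$, all $n$ samples come from its first component. Lemma \ref{counting} therefore holds for these mixtures with probability $0.99(1-1/q)>1/4$ in place of $1-1/q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main4}]
Take $t=2$ and a prime $q$ between $\frac12d^{1/3}$ and $d^{1/3}$. Then $\ell=2hn$, and \eqref{prime} holds for large $d$. Here $L=c_hq^{1/h}$, so Lemmas \ref{moments} and \ref{counting} give $r_h(n,1/4)\ge c_h'\,d^{1/(3h)}$. By Lemma \ref{geometry},
$$w/\sqrt n\le C_h\sqrt{n\log d}\le C_h\,d^{1/(6h)}\sqrt{\log d}.$$
The ratio exceeds $d^{1/(7h)}$ for large $d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
For $a\ge1$, use \eqref{gauss} and $b\le\sqrt{\pi/2}\,w$. For $a<1$, use Theorem \ref{main3} with $\eta=(1-a)/2$.
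\end{proof}

\begin{remark}
For $n\ge C$, Theorem \ref{main1} and Lemma \ref{compare} give $r_2(n,1/16)\le C(1+\sqrt{d/n})\,w/\sqrt n$ in every norm. So, for $n=\lfloor d^{1-\eta}\rfloor$ and large $d$, the largest possible loss with respect to $w/\sqrt n$ lies between $d^{\eta^2/30}$ and $Cd^{\eta/2}$. We do not know the exact exponent.
\end{remark}

\end{document}
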